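\documentclass[10pt]{article}

\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\cc}[1]{\textnormal{\textbf{#1}}}
\newcommand{\FPT}{\cc{FPT}}
\newcommand{\W}[1]{\cc{W}[#1]}
\newcommand{\sasplus}{SAS$^+$}
\newcommand{\BPE}{\textsc{Bounded \sasplus\ Planning}}
\newcommand{\GAP}{\textsc{Gap Planning}}
\newcommand{\MCC}{\textsc{Multicolored Clique}}
\newcommand{\iplan}{\mathbb{P}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\body}{\mathrm{body}}
\newcommand{\head}{\mathrm{head}}
\newcommand{\need}{\mathrm{need}}
\newcommand{\give}{\mathrm{give}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cover}{\mathrm{cover}}
\newcommand{\undv}{\mathbf{u}}
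\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DS}{\mathcal{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\sn}{\mathsf{s}}
\newcommand{\cn}{\mathsf{c}}
\newcommand{\on}{\mathsf{o}}

\title{The Parameterized Approximability of Bounded Planning\\
under Syntactic Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Suppose that a planning instance has a plan of length $k$. For which
  computable functions $g$ can a fixed-parameter algorithm find a plan of
  length at most $g(k)$? Assuming $\FPT\neq\W{1}$, we answer this
  question for every combination of the PUBS restrictions with bounds on
  the numbers of preconditions and effects. With one exception, every
  fragment for which the exact problem is hard is inapproximable for
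  \emph{all} $g$. This holds even for binary single-valued instances with
  one precondition and one effect per action, where some plan can be found
  in polynomial time if one exists. The exception is planning without
  preconditions and with a fixed bound $e\geq 3$ on the number of effects,
  which has a sharp exponential threshold: length $O(2^{\varepsilon k})$ is
  attainable in polynomial time for every fixed $\varepsilon>0$, and length
  $2^{o(k)}$ is not attainable in fixed-parameter time. The same threshold
  holds for delete-free planning with two preconditions and one effect, and
  so for shortest derivations from definite Horn clauses. The main lower
  bounds come from a deterministic gap-creating reduction that uses generic
  polynomials as hash functions.
\end{abstract}

\section{Introduction}
\noindent
A planning instance consists of an initial state, a goal, and a set of
actions, each described by its preconditions and effects. A plan is a
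sequence of actions that leads from the initial state to the goal. Deciding
whether one exists is $\cc{PSPACE}$-complete. The classical analyses of
Bylander~\cite{Bylander94} and of B\"ackstr\"om and
Nebel~\cite{BackstromNebel95} identify syntactic restrictions that make the
problem easier. They also show that finding a \emph{shortest} plan can be
hard when finding \emph{some} plan is easy.

B\"ackstr\"om, Jonsson, Ordyniak and Szeider~\cite{BJOS13} classified the
same restrictions with the plan length $k$ as parameter. The problem is
fixed-parameter tractable for post-unique instances, and for actions with no
preconditions and at most two effects. It is $\W{1}$-hard in all other cases.
These hardness results concern plans of length at most $k$. They do not
exclude an efficient planner that returns a plan of length $2k$, or $k^2$, or
$2^{2^k}$, whenever one of length $k$ exists. Since many planners do not aim
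at optimality, it is natural to ask whether the existence of a short plan
helps in finding one whose length is at least independent of the size of the
instance.

The polynomial-time approximability of planning has been studied by
Jonsson~\cite{Jonsson99}, by Betz and Helmert~\cite{BetzHelmert09}, and by
B\"ackstr\"om, Jonsson and Ordyniak~\cite{BJO21}. Alekhnovich et
al.~\cite{ABMP01} studied the closely related problem of finding short Horn
proofs. Lower bounds on ratios in terms of the instance size do not settle
our question, because a bound such as $2^k$ is vacuous unless $k$ is at most
logarithmic in that size.

In parameterized complexity, hardness for every computable ratio is known for
minimum-weight satisfying assignments of monotone circuits, by
Marx~\cite{Marx13}, and for \textsc{Dominating Set}, by Karthik, Laekhanukit
and Manurangsi~\cite{KLM19}; see Guruswami et al.~\cite{GLRZ26} for recent
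work in this line. The second result covers actions with unboundedly many
effects. In both problems, however, a small solution is subjected to an
unbounded number of tests that do not count towards its size. A plan of $k$
actions of bounded size touches only $O(k)$ variables, so it has to pay for
its own verification.

\subsection*{Our results}

We determine, for every computable $g$ and every combination of the two
families of restrictions, whether plans of length $g(k)$ can be found in
fixed-parameter time, assuming $\FPT\neq\W{1}$. Table~\ref{tab:main} gives an
overview and Theorem~\ref{thm:main} the full statement. The classification
rests on three new results.
\begin{enumerate}
\item For every computable $g$, it is $\W{1}$-hard to distinguish instances
  with a plan of length at most $k$ from instances with no plan of length at
  most $g(k)$. This holds for binary single-valued instances in which every
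  action has at most one precondition and one effect
  (Theorem~\ref{thm:total}).
\item For binary instances with no preconditions and at most three effects,
  the same task is $\W{1}$-hard for every computable $g(k)=2^{o(k)}$
  (Theorem~\ref{thm:subexp}).
\item With no preconditions and a fixed bound on the number of effects, a
  plan of length $O(2^{\varepsilon k})$ can be found in polynomial time for
  every fixed $\varepsilon>0$ (Theorem~\ref{thm:alg}).
\end{enumerate}
The last two results also give the threshold for delete-free planning with
a fixed number of effects and two or more preconditions
(Corollary~\ref{cor:horn}). The optimal length of a delete-free plan is the
heuristic value known as $h^+$. Under the Exponential Time Hypothesis, the
degree of the polynomial in the third result has to grow polynomially with
$1/\varepsilon$ (Theorem~\ref{thm:eth}).

\begin{table}[tb]
  \centering
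  \begin{tabular}{@{}l@{\qquad}|lll@{}}
    \toprule
    & $e\in\{1,2\}$ & fixed $e\geq 3$ & arbitrary $e$\\
    \midrule
    $p=0$ & $g(k)=k$ \cite{BJOS13}
      & $O(2^{\varepsilon k})$, but not $2^{o(k)}$ & none \cite{KLM19}\\
    & & (Theorems~\ref{thm:subexp} and~\ref{thm:alg}) & \\
    \midrule
    $p\geq 1$ & none & none & none \cite{KLM19}\\
    & (Theorem~\ref{thm:total}) & (Theorem~\ref{thm:total}) & \\
    \bottomrule
  \end{tabular}
  \caption{The computable guarantees $g(k)$ that are attainable in
    fixed-parameter time with at most $p$ preconditions and $e$ effects per
    action, assuming $\FPT\neq\W{1}$. The lower bounds hold for binary
    single-valued instances, and the upper bounds for arbitrary domains.}
  \label{tab:main}
\end{table}

In the first two fragments, plan existence is decidable in polynomial
time~\cite{BackstromNebel95,Bylander94}. We therefore cannot create a gap by
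mapping all negative instances to unsolvable ones. Our reduction instead
makes a plan commit to a clique through a hash value, and then open the
commitment several times. Every vertex that appears in an opening becomes the
seed of three further commitments. A real clique can serve all of its own
commitments. Without a clique, each commitment requires a hash collision, and
generic polynomials allow so few collisions on a small set that the number of
vertices must double in each round.

Several ingredients have known origins. Chained hashing is due to
Merkle~\cite{Merkle89} and Damg{\aa}rd~\cite{Damgard89}, and local openings
of a hashed witness appear in Kilian's arguments~\cite{Kilian92}; we need no
cryptographic assumption. Alekhnovich and Razborov~\cite{AR08} and Eickmeyer,
Grohe and Gr\"uber~\cite{EGG08} amplify gaps for monotone circuits by
composing layers. The dimension count in Lemma~\ref{lem:sparse} is of a kind
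familiar from the model theory of generic polynomials~\cite{Koiran05}, and
random polynomials play a related role in Bukh's construction of extremal
graphs~\cite{Bukh15}. Our algorithm applies the idea of the additive
heuristic of Bonet and Geffner~\cite{BonetGeffner01} to blocks of actions.

\subsection*{Outline}

Sections~\ref{sec:pc} and~\ref{sec:framework} fix the terminology.
Section~\ref{sec:hard} contains the gap-creating reduction and the hardness
results, and Section~\ref{sec:alg} the approximation algorithm.
Section~\ref{sec:eth} bounds the running time of any such algorithm from
below. Section~\ref{sec:summary} assembles the classification, and
Section~\ref{sec:discussion} discusses what remains open.

\section{Parameterized Complexity}\label{sec:pc}
\noindent
We write $[m]=\{1,\dots,m\}$ and take logarithms to base $2$. An
\emph{fpt-algorithm} runs in time $f(k)N^{c}$ on inputs of size $N$ with
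parameter $k$, where $f$ is computable and $c$ is a constant. An
\emph{fpt-reduction} is a many-one reduction that is computed by an
fpt-algorithm and bounds the new parameter by a computable function of the
old one. A reduction to a promise problem must produce only instances that
satisfy the promise. All our own hardness results start from the following
$\W{1}$-complete problem~\cite{Pietrzak03}.

\begin{quote}
  \noindent\MCC\\
  \emph{Instance:} A graph $\GG=(W,E)$ and a partition of $W$ into
  $\kappa\geq 2$ independent sets $W_1,\dots,W_\kappa$.\\
  \emph{Parameter:} The integer $\kappa$.\\
  \emph{Question:} Does $\GG$ have a clique of size $\kappa$?
\end{quote}

A \emph{guarantee} is a computable function $g$ on the positive integers with
integer values $g(k)\geq k$. Its \emph{rate} is
\[
  \lambda(g)=\liminf_{k\to\infty}\frac{\log g(k)}{k}.
\]
In particular, every guarantee $g(k)=2^{o(k)}$ has rate $0$. We use one known
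inapproximability result, and only for actions with unboundedly many effects.

\begin{proposition}[Karthik, Laekhanukit and Manurangsi~\cite{KLM19}]
  \label{pro:klm}
  Let $g$ be a guarantee. Unless $\FPT=\W{1}$, no fpt-algorithm finds a
  dominating set of size at most $g(k)$ in every graph that has one of size
  at most $k$.
\end{proposition}

In Section~\ref{sec:eth} we use the Exponential Time Hypothesis (ETH) in the
following form.

\begin{proposition}[Impagliazzo, Paturi and Zane~\cite{IPZ01}]\label{pro:eth}
  If ETH holds, then there is a $\delta>0$ such that satisfiability of
  3-CNF formulas with $m$ clauses cannot be decided in time
  $2^{\delta m}m^{O(1)}$.
\end{proposition}

\section{Planning Framework}\label{sec:framework}
\noindent
We follow the notation of~\cite{BJOS13}. A \emph{\sasplus\ instance}
$\iplan=\tuple{V,D,A,I,G}$ has a finite set $V$ of variables, a finite domain
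$D$, and a finite set $A$ of actions. A \emph{state} maps $V$ to $D$. A
\emph{partial state} may also take the value $\undv\notin D$, which means
``undefined''. The initial state $I$ is a state. The goal $G$, and the
precondition $\pre(a)$ and effect $\eff(a)$ of each action $a$, are partial
states. The numbers of preconditions and effects of $a$ are the numbers of
variables on which $\pre(a)$ and $\eff(a)$ are defined.

An action $a$ can be applied in any state that agrees with $\pre(a)$ wherever
the latter is defined. It overwrites the variables on which $\eff(a)$ is
defined and leaves the others unchanged. A \emph{plan} is a sequence of
actions that can be applied in turn from $I$ and ends in a state that agrees
with $G$ wherever $G$ is defined. The problem \BPE\ asks whether $\iplan$ has
a plan of length at most $k$, with $k$ as parameter.

The PUBS restrictions~\cite{BackstromNebel95} are the following.
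\begin{quote}
\begin{description}
\item[Post-unique (P):] No two actions set the same variable to the same
  value.
\item[Unary (U):] Every action has exactly one effect.
\item[Binary (B):] The domain has two elements.
\item[Single-valued (S):] For each variable $v$, all actions that have a
  precondition but no effect on $v$ require the same value of $v$.
\end{description}
\end{quote}
Let $R\subseteq\{P,U,B,S\}$, $p\in\{0,1,\dots,\infty\}$ and
$e\in\{1,2,\dots,\infty\}$. An \emph{$(R,p,e)$-instance} satisfies the
restrictions in $R$ and has at most $p$ preconditions and at most $e$ effects
per action.

For a guarantee $g$, a \emph{$g$-approximation algorithm} takes a pair
$\tuple{\iplan,k}$ and returns a plan of length at most $g(k)$ whenever
$\iplan$ has a plan of length at most $k$. Its output is arbitrary otherwise.
Since the output can be checked, such an algorithm also solves the following
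promise problem.

\begin{quote}
  \noindent$g$-\GAP\\
  \emph{Instance:} A \sasplus\ instance $\iplan$ and a positive integer
  $k$.\\
  \emph{Promise:} Either $\iplan$ has a plan of length at most $k$, or it has
  no plan of length at most $g(k)$.\\
  \emph{Parameter:} The integer $k$.\\
  \emph{Question:} Does the first alternative hold?
\end{quote}

\section{Hardness Results}\label{sec:hard}
\noindent
We first construct the hash functions. We then use them to create a gap for
an auxiliary problem, and finally translate that problem into planning in two
ways.

\subsection{Sparse Polynomials}

Let $\KK$ be the algebraic closure of the field with two elements. Let
$H=(H_1,H_2,H_3)$ be a triple of polynomials over $\KK$, each in three
variables. We call $H$ \emph{$r$-sparse} if every set $Z\subseteq\KK$ with
$|Z|\leq r$ satisfies
\begin{equation}\label{eq:sparse}
  \bigl|\{\,(\mu,a,b,c)\in[3]\times Z^3 \mid H_\mu(a,b,c)\in Z\,\}\bigr|
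  \;\leq\;|Z|.
\end{equation}
Informally, each quadruple on the left is an equation, and the elements of
$Z$ are the unknowns. Sparseness says that no small overdetermined system has
a solution.

\begin{lemma}\label{lem:sparse}
  There is an algorithm that, given $r\geq 1$, computes a finite field
  $\FF_q\subseteq\KK$ and an $r$-sparse triple with coefficients in $\FF_q$.
\end{lemma}
\begin{proof}
  Let $\PP$ be the $\KK$-vector space of triples of polynomials of degree
  less than $r$ in each variable. Its dimension is $d=3r^3$. A \emph{pattern}
  consists of a number $m\in[r]$, a set $Q\subseteq[3]\times[m]^3$ with
  $|Q|=m+1$, and a map $\tau:Q\to[m]$. If $H\in\PP$ is not $r$-sparse, then
  there are a pattern and pairwise distinct $z_1,\dots,z_m\in\KK$ with
  \begin{equation}\label{eq:pattern}
    H_\mu(z_a,z_b,z_c)=z_{\tau(\mu,a,b,c)}
    \qquad\text{for all }(\mu,a,b,c)\in Q.
  \end{equation}

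  Fix a pattern. Let $\Omega\subseteq\KK^m$ be the Zariski-open set of tuples
  with pairwise distinct entries, and let $Y$ be the closed subset of
  $\Omega\times\PP$ defined by~\eqref{eq:pattern}. For fixed $z\in\Omega$,
  the equations~\eqref{eq:pattern} are $m+1$ affine-linear conditions on $H$.
  Their linear parts are independent: since $m\leq r$, Lagrange interpolation
  lets us prescribe the values of $H_1,H_2,H_3$ on $\{z_1,\dots,z_m\}^3$
  arbitrarily. Hence every fibre of the projection $Y\to\Omega$ has dimension
  $d-m-1$. The theorem on the dimension of
  fibres~\cite[Chapter~1]{Shafarevich13}, applied to each irreducible
  component of $Y$, gives
  \[
    \dim Y\leq m+(d-m-1)=d-1.
  \]
  The projection of $Y$ to $\PP$ is therefore contained in a proper closed
  subset of $\PP$. There are finitely many patterns, and $\PP\cong\KK^d$ is
  not a finite union of proper closed subsets. Thus $\PP$ contains an
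  $r$-sparse triple, and its coefficients lie in a finite subfield of $\KK$.

  To find one, enumerate all finite fields $\FF_q$ of characteristic $2$ and
  all triples in $\PP$ over $\FF_q$. For a given triple, $r$-sparseness is a
  first-order sentence in the language of fields. (The coefficients are
  written as polynomials in a root of the irreducible polynomial that defines
  $\FF_q$. The choice of root is immaterial, since the roots are conjugate.)
  The first-order theory of $\KK$ is decidable~\cite{Marker02}, so we can
  test each triple and stop at the first sparse one.
\end{proof}

The running time of this algorithm depends on $r$ only. Because sparseness
refers to all of $\KK$, the triple remains $r$-sparse over every finite
extension of $\FF_q$. This allows the hash values to have about as many bits
as a vertex name, however large $r$ is.

\subsection{Demand Systems}

A \emph{demand system} is a finite set of \emph{nodes}, one of which is the
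\emph{root} $\rho$, together with a list of at most two \emph{demands} for
each node. A demand is a set of nodes. A set $X$ of nodes is \emph{closed} if
$\rho\in X$ and $X$ intersects every demand of every node in $X$. The system
is \emph{acyclic} if its nodes can be ordered so that each node precedes all
members of its demands. Thus a demand system is an and/or graph in which
cyclic solutions are permitted.

\begin{lemma}\label{lem:gap}
  There are a computable function $f$ and a constant $c_0$ with the following
  property. Given an instance $\GG$ of \MCC\ with $n$ vertices and $\kappa$
  classes, and an integer $L\geq 1$, one can construct in time
  $f(\kappa,L)\,n^{c_0}$ a demand system $\DS$ and an acyclic demand system
  $\DS'$ such that:
  \begin{enumerate}
  \item[\textup{(a)}] if $\GG$ has a $\kappa$-clique, then $\DS$ has a closed
    set of size at most $10\kappa^3$, and $\DS'$ has one of size at most
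    $10\kappa^3L$;
  \item[\textup{(b)}] otherwise, neither system has a closed set of size at
    most $2^L$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Put $r=7\kappa^22^L$ and compute $\FF_q$ and an $r$-sparse triple $H$ by
  Lemma~\ref{lem:sparse}. Let $\FF\subseteq\KK$ be the smallest extension of
  $\FF_q$ with at least $n$ elements. Then $|\FF|\leq qn$, so $\FF$ can be
  constructed in time polynomial in $qn$ by exhaustive search for an
  irreducible polynomial. We identify $W$ with a subset of $\FF$.

  Besides the root, $\DS$ has three kinds of nodes for each $v\in W$ and
  $\mu\in[3]$:
  \begin{enumerate}
  \item a \emph{seed node} $\sn(v,\mu)$;
  \item a \emph{commitment node} $\cn(v,\mu,y,j)$ for each $y\in\FF$ and
    $j\in[\kappa]$;
  \item an \emph{opening node} $\on(v,\mu,b,t,h,x)$ for all $b\in W$,
    $t\in[\kappa]$, $h\in\FF$ and $x\in W_t$ that satisfy both of the
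    following conditions: (i) $x=b$ or $\{x,b\}\in E$, and (ii) $h=v$ if
    $t=1$.
  \end{enumerate}
  The demands are as follows, where each set ranges over existing nodes only.
  \begin{enumerate}
  \item The root has the demand $\{\,\sn(v,1)\mid v\in W_1\,\}$.
  \item The node $\sn(v,\mu)$ has the demand
    $\{\,\cn(v,\mu,y,1)\mid y\in\FF\,\}$ and, if $\mu<3$, the demand
    $\{\sn(v,\mu+1)\}$.
  \item The node $\cn(v,\mu,y,j)$ has the demand
    \[
      \{\,\on(v,\mu,b,\kappa,h,x)\mid b\in W_j,\ H_\mu(v,h,x)=y\,\}
    \]
    and, if $j<\kappa$, the demand $\{\cn(v,\mu,y,j+1)\}$.
  \item The node $\on(v,\mu,b,t,h,x)$ has the \emph{return demand}
    $\{\sn(x,1)\}$ and, if $t>1$, the demand
    \[
      \{\,\on(v,\mu,b,t-1,h',x')\mid H_\mu(v,h',x')=h\,\}.
    \]
  \end{enumerate}
  The value $y$ is meant to be the hash of a sequence $x_1,\dots,x_\kappa$.
  The $j$-th opening reads this sequence backwards and checks that its $j$-th
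  vertex is adjacent to all the others.

  The system $\DS'$ unfolds $\DS$ into $L$ layers. It consists of a root, a
  copy $u^\ell$ of each non-root node $u$ for each $0\leq\ell<L$, and a node
  $\sn(v,1)^L$ without demands for each $v\in W$. The demand of the root
  refers to layer $0$, the return demands of layer $\ell$ refer to layer
  $\ell+1$, and all other demands stay within their layer. To see that $\DS'$
  is acyclic, list the root and then the layers in order. Within a layer,
  list the seed nodes by increasing $\mu$, then the commitment nodes by
  increasing $j$, and then the opening nodes by decreasing $t$. Both systems
  have $O(L\kappa qn^4)$ nodes and can be built within the stated time.

  \medskip
  For (a), let $\{v_1,\dots,v_\kappa\}$ be a clique with $v_t\in W_t$. For
  each vertex $v$ of the clique and each $\mu\in[3]$, define $h_0=v$ and
  $h_t=H_\mu(v,h_{t-1},v_t)$ for $t\in[\kappa]$, and select the nodes
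  \[
    \sn(v,\mu),\qquad \cn(v,\mu,h_\kappa,j),\qquad
    \on(v,\mu,v_j,t,h_{t-1},v_t)\qquad (j,t\in[\kappa]).
  \]
  These are $3\kappa(1+\kappa+\kappa^2)\leq 9\kappa^3$ nodes, and together
  with the root they are closed in $\DS$. Their copies in all layers, the
  root, and the nodes $\sn(v_t,1)^L$ form a closed set of $\DS'$ of size at
  most $9\kappa^3L+1+\kappa\leq 10\kappa^3L$.

  \medskip
  For (b), assume that $\GG$ has no $\kappa$-clique.

  \begin{claim}\label{clm:double}
    Let $X$ be a set of non-root nodes of $\DS$ that intersects all demands
    of its members, except possibly the return demands. Let
    $C=\{\,v\mid\sn(v,1)\in X\,\}$, and let $C'$ be the set of vertices that
    occur as the last entry of an opening node in $X$. If $|C|\leq 2^L$, then
    $|C'|\geq 2|C|$.
  \end{claim}

  Fix a pair $\sigma=(v,\mu)\in C\times[3]$. By the demands of the seed and
  commitment nodes, $X$ contains $\sn(v,\mu)$, and there is a single
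  $y\in\FF$ such that $X$ contains $\cn(v,\mu,y,j)$ for all $j\in[\kappa]$.
  For each $j$, following the demands from $\cn(v,\mu,y,j)$ yields a vertex
  $b_j\in W_j$ and nodes
  \[
    \on(v,\mu,b_j,t,h^j_{t-1},x^j_t)\in X\qquad(t\in[\kappa]).
  \]
  With $h^j_\kappa=y$, they satisfy $h^j_0=v$ and
  $H_\mu(v,h^j_{t-1},x^j_t)=h^j_t$ for all $t\in[\kappa]$. Put
  \[
    T_\sigma=\{\,(h^j_{t-1},x^j_t)\mid j,t\in[\kappa]\,\},\qquad
    O_\sigma=\{\,h^j_t\mid j,t\in[\kappa]\,\}.
  \]
  The map $(h,x)\mapsto H_\mu(v,h,x)$ sends $T_\sigma$ onto $O_\sigma$.

  Suppose that this map is injective. If $h^j_t$ is independent of $j$, then
  so is the pair $(h^j_{t-1},x^j_t)$. Since $h^j_\kappa=y$ for all $j$,
  downward induction on $t$ shows that $x^j_t$ is a vertex $x_t\in W_t$ that
  does not depend on $j$. As $W_j$ is independent, condition (i) gives
  $x_j=b_j$. For $t\neq j$ the same condition gives $\{x_t,x_j\}\in E$. Hence
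  $\{x_1,\dots,x_\kappa\}$ is a clique, contrary to our assumption. We
  conclude that
  \begin{equation}\label{eq:collision}
    |T_\sigma|\geq|O_\sigma|+1\qquad\text{for every }\sigma\in C\times[3].
  \end{equation}

  Let $C''\subseteq C'$ be the set of all vertices $x^j_t$ obtained in this
  way, over all $\sigma$, and let
  \[
    Z=C\cup C''\cup\bigcup_\sigma O_\sigma .
  \]
  Each of the $3|C|$ pairs $\sigma$ contributes at most $\kappa^2$ elements
  to $C''$ and has $|O_\sigma|\leq\kappa^2$. So
  $|Z|\leq(1+6\kappa^2)|C|\leq r$. For $\sigma=(v,\mu)$ and
  $(h,x)\in T_\sigma$, the elements $v$, $h$, $x$ and $H_\mu(v,h,x)$ all lie
  in $Z$. The quadruple $(\mu,v,h,x)$ determines both $\sigma$ and $(h,x)$.
  Thus \eqref{eq:collision} and~\eqref{eq:sparse} give
  \[
    3|C|+\sum_\sigma|O_\sigma|\;\leq\;\sum_\sigma|T_\sigma|\;\leq\;|Z|
    \;\leq\;|C|+|C''|+\sum_\sigma|O_\sigma| .
  \]
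  Hence $|C'|\geq|C''|\geq 2|C|$, which proves the claim.

  Now suppose that $X$ is a closed set of $\DS$ with $|X|\leq 2^L$, and apply
  Claim~\ref{clm:double} to $X\setminus\{\rho\}$. The demand of the root
  gives $C\neq\emptyset$, and the return demands give $C'\subseteq C$. This
  contradicts $|C'|\geq 2|C|$.

  Finally, suppose that $X$ is a closed set of $\DS'$ with $|X|\leq 2^L$. Let
  $C_\ell=\{\,v\mid\sn(v,1)^\ell\in X\,\}$, so that $C_0\neq\emptyset$. For
  $\ell<L$, Claim~\ref{clm:double} applies to $\{\,u\mid u^\ell\in X\,\}$,
  and the return demands then give $|C_{\ell+1}|\geq 2|C_\ell|$. So $X$
  contains the root and at least $2^L$ nodes of layer $L$, a contradiction.
\end{proof}

\subsection{From Demand Systems to Planning}

An action with one precondition cannot express two demands, and a cyclic
solution has no evident order of execution. Both difficulties disappear if
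the goal requires each variable to be restored after use. One demand is then
attached to setting a variable and the other to resetting it. Forced
restoration is also the mechanism of the exact hardness proof
in~\cite[Theorem~2]{BJOS13}.

\begin{theorem}\label{thm:total}
  For every guarantee $g$, the problem $g$-\GAP\ is $\W{1}$-hard on
  $(\{U,B,S\},1,1)$-instances.
\end{theorem}
\begin{proof}
  Let $\GG$ be an instance of \MCC. Put $k=70\kappa^3$ and
  $L=\lceil\log g(k)\rceil$, and construct $\DS$ by Lemma~\ref{lem:gap}. The
  instance $\iplan$ has domain $\{0,1\}$ and the following variables: one
  variable $z$, a variable $x_u$ for each node $u$, and a variable $d^i_u$
  whenever $u$ has an $i$-th demand. Initially all variables are $0$. The
  goal requires $z=1$ and requires all other variables to be $0$. The actions
  are listed below. A precondition or action that mentions a non-existent
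  variable $d^i_u$ is omitted.
  \begin{center}
    \begin{tabular}{@{}lll@{}}
      \toprule
      effect & precondition & \\
      \midrule
      $d^1_u=1$ & none & \\
      $x_u=1$   & $d^1_u=1$ & \\
      $d^2_u=1$ & $x_{u'}=1$ & for each $u'$ in the second demand of $u$\\
      $z=1$     & $x_\rho=1$ & \\
      $d^1_u=0$ & $x_{u'}=1$ & for each $u'$ in the first demand of $u$\\
      $x_u=0$   & $d^2_u=1$ & \\
      $d^2_u=0$ & none & \\
      \bottomrule
    \end{tabular}
  \end{center}
  In particular, the two actions that affect $x_u$ always exist, and have no
  precondition if the corresponding demand is missing. Every action has one
  effect and at most one precondition. All preconditions ask for the value
  $1$, so $\iplan$ is single-valued.

  \begin{claim}
    If $\DS$ has a closed set of size $m$, then $\iplan$ has a plan of length
    at most $7m$. If $\iplan$ has a plan of length $m$, then $\DS$ has a
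    closed set of size at most $m$.
  \end{claim}

  Let $X$ be closed. Go through the rows of the table from top to bottom. In
  the fourth row apply the single action. In every other row apply one action
  for each $u\in X$ for which the affected variable exists, choosing $u'$ in
  $X$. All variables $d^1_u$ with $u\in X$ are $1$ during the second row, all
  $x_u$ with $u\in X$ are $1$ during rows three to five, and all $d^2_u$ with
  $u\in X$ are $1$ during the sixth row. So every precondition holds, and we
  obtain a plan of length at most $6|X|+1\leq 7|X|$.

  Conversely, take a plan of length $m$, and let $X$ be the set of nodes $u$
  for which $x_u$ is $1$ at some point. Then $|X|\leq m$, and $\rho\in X$
  because $z$ is set. Let $u\in X$. The plan sets $x_u$ and later resets it.
  If $u$ has a first demand, then $d^1_u$ is $1$ when $x_u$ is set. It must
  be reset later, and this requires $x_{u'}=1$ for some $u'$ in the first
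  demand. If $u$ has a second demand, then $d^2_u$ is $1$ when $x_u$ is
  reset. It must have been set earlier, and this requires $x_{u'}=1$ for some
  $u'$ in the second demand. Hence $X$ is closed, and the claim follows.

  If $\GG$ has a $\kappa$-clique, then $\iplan$ has a plan of length at most
  $7\cdot 10\kappa^3=k$. Otherwise it has no plan of length at most $2^L$,
  and $2^L\geq g(k)$. Both $k$ and $L$ are computable from $\kappa$, so this
  is an fpt-reduction.
\end{proof}

We call an instance \emph{delete-free} if its domain is $\{0,1\}$ and all
defined values in its preconditions, effects and goal are $1$.

\begin{lemma}\label{lem:acyclic}
  From an acyclic demand system one can construct in polynomial time a
  $(\{B,S\},0,3)$-instance and a delete-free $(\{U,B,S\},2,1)$-instance with
  the following property. For every $m$, each of them has a plan of length at
  most $m$ if and only if the system has a closed set of size at most $m$.
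\end{lemma}
\begin{proof}
  Both instances have a binary variable $x_u$ for each node $u$. For each
  node $u$ and each way of choosing one member from every demand of $u$, they
  have an action $a(u,J)$, where $J$ is the set of chosen nodes. Thus
  $|J|\leq 2$, and $u\notin J$ by acyclicity.
  \begin{itemize}
  \item In the first instance, $a(u,J)$ has no precondition. It sets $x_u$ to
    $0$ and sets $x_{u'}$ to $1$ for all $u'\in J$. Initially only $x_\rho$
    is $1$, and the goal requires all variables to be $0$.
  \item In the second instance, $a(u,J)$ requires $x_{u'}=1$ for all
    $u'\in J$ and sets $x_u$ to $1$. Initially all variables are $0$, and the
    goal is $x_\rho=1$.
  \end{itemize}
  Given a closed set $X$, take one action $a(u,J)$ with $J\subseteq X$ for
  each $u\in X$. In an order that witnesses acyclicity, these actions form a
  plan for the first instance. In the reverse order they form a plan for the
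  second.

  Conversely, a plan for either instance contains an action
  $a(\rho,\cdot)$. If it contains $a(u,J)$, then it also contains an action
  $a(u',\cdot)$ for each $u'\in J$. So the nodes whose actions occur in the
  plan form a closed set.
\end{proof}

\begin{theorem}\label{thm:subexp}
  For every guarantee $g$ with $\lambda(g)=0$, the problem $g$-\GAP\ is
  $\W{1}$-hard on $(\{B,S\},0,3)$-instances, and also on delete-free
  $(\{U,B,S\},2,1)$-instances.
\end{theorem}
\begin{proof}
  Let $\GG$ be an instance of \MCC. Since $\lambda(g)=0$, there is an integer
  $k$ with
  \begin{equation}\label{eq:k}
    k\geq 10\kappa^3\qquad\text{and}\qquad
    \log g(k)\leq\frac{k}{20\kappa^3}.
  \end{equation}
  The least such $k$ is computable from $\kappa$. Put
  $L=\lfloor k/(10\kappa^3)\rfloor$. Then $L\geq 1$, $10\kappa^3L\leq k$, and
  $L\geq k/(20\kappa^3)\geq\log g(k)$. Construct $\DS'$ by
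  Lemma~\ref{lem:gap} and apply Lemma~\ref{lem:acyclic}. If $\GG$ has a
  $\kappa$-clique, both resulting instances have a plan of length at most
  $k$. Otherwise neither has a plan of length at most $g(k)$.
\end{proof}

\section{Approximation in Polynomial Time}\label{sec:alg}
\noindent
We now show that the condition $\lambda(g)=0$ in Theorem~\ref{thm:subexp}
cannot be relaxed. The two fragments of that theorem can be handled together.

A \emph{rule system} consists of a finite set of atoms, a \emph{target} set
$\Gamma$ of atoms, and a finite set of \emph{rules}. Each rule $a$ has two
sets of atoms, $\body(a)$ and $\head(a)$. A \emph{derivation} is a sequence
of rules in which the body of each rule is contained in the union of the
heads of earlier rules. It \emph{derives} every subset of the union of all
its heads. A concatenation of derivations is again a derivation.

\begin{lemma}\label{lem:rules}
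  Let $e,w\geq 1$ be integers. There is an algorithm with running time
  $N^{O(ew)}$ that takes an integer $k$ and a rule system whose heads have
  size at most $e$, of total size $N$. If $\Gamma$ has a derivation of length
  at most $k$, the algorithm returns one of length at most
  $w(2^{\lceil k/w\rceil}-1)$.
\end{lemma}
\begin{proof}
  Put $m=\lceil k/w\rceil$. Suppose first that $w(2^m-1)\geq N$. Then we keep
  appending an unused rule whose body has been derived, for as long as there
  is one. This takes at most $N$ steps and derives every atom that any
  derivation derives.

  We may therefore assume that $w(2^m-1)<N$. Then $2^m\leq N$, and hence
  \begin{equation}\label{eq:small}
    2^{ek}\leq 2^{ewm}\leq N^{ew}.
  \end{equation}
  We may also assume that $|\Gamma|\leq ek$, since otherwise $k$ rules cannot
  derive $\Gamma$.

  For a sequence $\beta$ of rules, let $\give(\beta)$ be the union of its
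  heads. Let $\need(\beta)$ be the set of atoms that occur in the body of
  some rule of $\beta$ but in the head of no earlier rule of $\beta$. We call
  $\beta$ a \emph{block} if $1\leq|\beta|\leq w$ and $|\need(\beta)|\leq ek$.
  There are $N^{O(w)}$ blocks. For blocks $\beta$ and sets $Y$ of atoms,
  define
  \begin{align*}
    \cost_0(\beta)&=\infty,\\
    \cover_i(Y)&=\min\Bigl\{\,\sum_{\beta\in\mathcal{B}}\cost_i(\beta)
      \Bigm| \mathcal{B}\text{ is a set of blocks with }
      Y\subseteq\bigcup_{\beta\in\mathcal{B}}\give(\beta)\,\Bigr\},\\
    \cost_{i+1}(\beta)&=|\beta|+\cover_i(\need(\beta)),
  \end{align*}
  where $\min\emptyset=\infty$. We have $\cover_i(\emptyset)=0$. For
  $Y\neq\emptyset$, the value $\cover_i(Y)$ is the minimum of
  $\cost_i(\beta)+\cover_i(Y\setminus\give(\beta))$ over all blocks with
  $\give(\beta)\cap Y\neq\emptyset$. If $|Y|\leq ek$, this recurrence
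  involves at most $2^{ek}$ subsets of $Y$. By~\eqref{eq:small}, we can thus
  compute $\cost_1,\dots,\cost_m$ and $\cover_m(\Gamma)$, together with
  minimizing sets of blocks, in time $N^{O(ew)}$.

  Every finite value is the length of a derivation. Indeed, suppose that each
  block $\beta$ of finite cost $\cost_i(\beta)$ has a derivation of
  $\give(\beta)$ of that length; for $i=0$ this is vacuous. Concatenating the
  derivations of a minimizing set of blocks gives a derivation of $Y$ of
  length $\cover_i(Y)$. For $Y=\need(\beta)$, appending $\beta$ gives a
  derivation of $\give(\beta)$ of length $\cost_{i+1}(\beta)$. The algorithm
  writes out the derivation of $\Gamma$ obtained in this way if
  $\cover_m(\Gamma)\leq w(2^m-1)$. In that case it has fewer than $N$ rules.

  \begin{claim}
    If $\Gamma$ has a derivation of length at most $k$, then
    $\cover_m(\Gamma)\leq w(2^m-1)$.
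  \end{claim}

  Cut the derivation into nonempty consecutive pieces
  $\beta_1,\dots,\beta_{m'}$ of length at most $w$, where $m'\leq m$. We have
  $\need(\beta_j)\subseteq\bigcup_{l<j}\give(\beta_l)$. This union has at
  most $ek$ atoms, so each $\beta_j$ is a block. By induction on $j$, for all
  $i\geq j$,
  \[
    \cost_i(\beta_j)\;\leq\;w+\sum_{l<j}\cost_{i-1}(\beta_l)
    \;\leq\;w+\sum_{l<j}w2^{l-1}\;=\;w2^{j-1}.
  \]
  The sets $\give(\beta_j)$ cover $\Gamma$, so
  $\cover_m(\Gamma)\leq\sum_{j\leq m'}w2^{j-1}\leq w(2^m-1)$. This proves the
  claim and the lemma.
\end{proof}

\begin{theorem}\label{thm:alg}
  Fix an integer $e\geq 1$, and consider instances with at most $e$ effects
  per action that either have no preconditions or are delete-free.
  \begin{enumerate}
  \item[\textup{(a)}] For each integer $w\geq 1$, there is an algorithm with
    running time $N^{O(ew)}$ that finds a plan of length at most
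    $w(2^{\lceil k/w\rceil}-1)$ whenever there is one of length at most $k$.
  \item[\textup{(b)}] For each guarantee $g$ with $\lambda(g)>0$, there is a
    polynomial-time $g$-approximation algorithm.
  \end{enumerate}
\end{theorem}
\begin{proof}
  For (a), we take the variables as atoms and the actions as rules. In a
  delete-free instance, the head of an action consists of the variables it
  sets. Its body consists of the variables in its precondition that are
  initially $0$, and $\Gamma$ consists of the goal variables that are
  initially $0$. The plans are exactly the derivations of $\Gamma$.

  In an instance without preconditions, let
  $V_G=\{\,v\mid G[v]\neq\undv\,\}$ and define
  \begin{align*}
    \head(a)&=\{\,v\in V_G\mid\eff(a)[v]=G[v]\,\},\\
    \body(a)&=\{\,v\in V_G\mid\eff(a)[v]\notin\{\undv,G[v]\}\,\},\\
    \Gamma&=\{\,v\in V_G\mid I[v]\neq G[v]\,\}.
  \end{align*}
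  Heads and bodies correspond to the good and bad effects
  of~\cite[Section~6.2]{BJOS13}. Every action sequence is applicable. A
  variable $v\in V_G$ ends with its goal value exactly if the last action
  that writes it has $v$ in its head, or no action writes it and
  $v\notin\Gamma$. Equivalently, every occurrence of $v$ in a body is
  followed by an occurrence in a head, and $v$ occurs in some head if
  $v\in\Gamma$. Hence a sequence is a plan if and only if its reverse is a
  derivation of $\Gamma$. In both cases, (a) follows from
  Lemma~\ref{lem:rules}.

  For (b), choose $w$ with $1/w<\lambda(g)$. There is a constant $k_0$ such
  that $w2^{\lceil k/w\rceil}\leq g(k)$ for all $k\geq k_0$. We use (a) for
  these $k$, and try all action sequences of length at most $k$ if $k<k_0$.
\end{proof}

\section{Running Time Lower Bounds}\label{sec:eth}
\noindent
For fixed $e$ and $0<\varepsilon\leq 1$, Theorem~\ref{thm:alg} attains a
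guarantee of rate less than $\varepsilon$ in time $N^{O(1/\varepsilon)}$. The
next result shows that, under ETH, a polynomial dependence of the exponent on
$1/\varepsilon$ is necessary.

\begin{theorem}\label{thm:eth}
  If ETH holds, there is a constant $\alpha>0$ with the following property.
  Let $\varepsilon>0$ and let $g$ be a guarantee with
  $\lambda(g)<\varepsilon$. If $g$-\GAP\ can be solved in time $f(k)N^c$,
  with $c\geq 1$, on either class of instances in Theorem~\ref{thm:subexp},
  then $c\geq\alpha\,\varepsilon^{-1/3}$.
\end{theorem}
\begin{proof}
  Put $\kappa=\lfloor(20\varepsilon)^{-1/3}\rfloor$. If $\kappa<2$, then
  $\varepsilon^{-1/3}<6$, and the conclusion holds for any $\alpha\leq 1/6$.
  So assume that $\kappa\geq 2$. Then $\kappa\geq\varepsilon^{-1/3}/6$.

  Since $\lambda(g)<\varepsilon\leq 1/(20\kappa^3)$, some $k$
  satisfies~\eqref{eq:k}. We regard $\kappa$ and $k$ as constants. The
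  reduction of Theorem~\ref{thm:subexp} then runs in time $O(n^{c_1})$ on
  graphs with $\kappa$ classes, where $c_1\geq 2$ is an absolute constant.
  Hence \MCC\ with $\kappa$ classes can be solved in time $O(n^{c_1c})$.

  Given a 3-CNF formula with $m$ clauses, split the clauses into $\kappa$
  groups of size at most $\lceil m/\kappa\rceil$. Let $W_j$ contain one
  vertex for each assignment to the variables of group $j$ that satisfies
  this group. Join two vertices of different classes if their assignments are
  consistent. The graph has $n=O(2^{3m/\kappa})$ vertices, and it has a
  $\kappa$-clique if and only if the formula is satisfiable. So
  satisfiability can be decided in time $2^{3c_1cm/\kappa}m^{O(1)}$.
  Proposition~\ref{pro:eth} gives $3c_1c/\kappa\geq\delta$, and therefore
  $c\geq\delta\varepsilon^{-1/3}/(18c_1)$. The theorem follows with
  $\alpha=\min\{1/6,\ \delta/(18c_1)\}$.
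\end{proof}

\section{Summary of Results}\label{sec:summary}
\noindent
The preceding theorems combine with the exact algorithms of~\cite{BJOS13} and
with Proposition~\ref{pro:klm} to give the following classification.

\begin{theorem}\label{thm:main}
  Assume $\FPT\neq\W{1}$. For all $R$, $p$ and $e$, the class of
  $(R,p,e)$-instances falls into exactly one of the following cases.
  \begin{enumerate}
  \item[\textup{(i)}] If $P\in R$, or if $p=0$ and at least one of $U\in R$
    and $e\leq 2$ holds, then \BPE\ is fixed-parameter tractable.
  \item[\textup{(ii)}] If $P,U\notin R$, $p=0$ and $3\leq e<\infty$, then the
    following are equivalent for every guarantee $g$: there is a
    $g$-approximation algorithm with fpt running time; there is one with
    polynomial running time; $\lambda(g)>0$.
  \item[\textup{(iii)}] In all other cases, there is no $g$-approximation
    algorithm with fpt running time for any guarantee $g$.
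  \end{enumerate}
\end{theorem}
\begin{proof}
  Case (i) is given by Theorems~6 and~7 of~\cite{BJOS13}. In case (ii) the
  class contains all $(\{B,S\},0,3)$-instances, and the equivalence follows
  from Theorems~\ref{thm:subexp} and~\ref{thm:alg}.

  In case (iii) we have $P\notin R$. If $p\geq 1$, the class contains all
  $(\{U,B,S\},1,1)$-instances, and Theorem~\ref{thm:total} applies. Otherwise
  $p=0$, $e=\infty$ and $R\subseteq\{B,S\}$. Here we use the reduction
  of~\cite[Theorem~1]{BJOS13}, specialized to \textsc{Dominating Set}. Each
  vertex of a given graph gets a binary variable with initial value $0$ and
  goal value $1$, and an action without preconditions that sets the variables
  of its closed neighbourhood to $1$. A sequence of actions is a plan exactly
  if the corresponding vertices form a dominating set, so
  Proposition~\ref{pro:klm} applies.
\end{proof}

With the PUBS restrictions alone, this is a dichotomy: post-unique instances
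can be solved exactly in fixed-parameter time, and no other combination
admits any guarantee. Bounds on the numbers of preconditions and effects add
a third behaviour. They also separate problems that the exact analysis treats
alike. The cases $(p,e)=(0,3)$ and $(p,e)=(1,1)$ are both
$\W{1}$-complete~\cite{BJOS13}, but only the first can be approximated.

Theorems~\ref{thm:subexp} and~\ref{thm:alg} also give the threshold for
delete-free planning.

\begin{corollary}\label{cor:horn}
  Let $2\leq p\leq\infty$ and $1\leq e<\infty$, and let $g$ be a guarantee.
  On delete-free instances with at most $p$ preconditions and $e$ effects per
  action, there is a polynomial-time $g$-approximation algorithm if
  $\lambda(g)>0$, and $g$-\GAP\ is $\W{1}$-hard if $\lambda(g)=0$.
\end{corollary}

For $p=2$ and $e=1$, the actions are definite Horn clauses with at most three
literals, and plans are forward-chaining derivations. So, unless
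$\FPT=\W{1}$, no polynomial-time prover can guarantee a Horn derivation of
length $2^{o(k)}$ whenever one of length $k$ exists.

\section{Discussion}\label{sec:discussion}
\noindent
The two kinds of hardness come from one construction. If obligations may be
cyclic, as they may be when variables have to be restored, a clique pays for
its certificates once, and the doubling in Claim~\ref{clm:double} rules out
every small false solution. If obligations must be well-founded, a clique
pays again in every layer, and the gap is only exponential.
Theorem~\ref{thm:alg} shows that this loss is inherent in the problem.

Some quantitative questions remain. For guarantees of rate $\varepsilon$, the
best exponent of the running time lies between $\Omega(\varepsilon^{-1/3})$,
under ETH, and $O(\varepsilon^{-1})$. A smaller certificate in
Lemma~\ref{lem:gap} would narrow this range. We have also made no attempt to
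bound the time needed in Lemma~\ref{lem:sparse}. Explicit sparse triples of
low degree might extend the lower bounds to gaps that grow polynomially with
the instance size.

Our classification concerns the parameter $k$ only. In particular, it does
not decide whether plan existence for binary instances with one precondition
and one effect belongs to $\cc{NP}$, a question recently revisited by
Edelkamp et al.~\cite{EFGJN26}.

Finally, Lemma~\ref{lem:gap} does not mention planning. It applies to any
minimization problem that can express closed sets of demand systems with a
size overhead independent of the instance. It may therefore be useful for
other problems in which each part of a solution needs support from other
parts.

\end{document}
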